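# Learning Clusters of Misspecified Users From Short Conversations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering of bandits lets a conversational recommender share data among users whose expected rewards lie within $\epsilon_*$ of one of $m$ linear models in $\mathbb R^d$. Existing algorithms for misspecified users first estimate each user separately, which takes many interactions per user. We ask how accurately the cluster centers can be learned when users are plentiful but each gives only $n$ answers. For Gaussian catalogs of at least logarithmic dimension, we determine the minimax error for every fixed $n$, up to logarithmic factors. With one answer it is $\epsilon_*\sqrt{md}$. If deviations from linearity are static or drift over time, a second answer lowers it to $\epsilon_*\sqrt d$, which is unavoidable even for a single cluster. If deviations may depend on earlier questions, the error is $\epsilon_*\sqrt d\,m^{1/(n+1)}$. The lower bounds hold for every finite catalog and every adaptive questioning strategy.**

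***Index Terms*—Clustering of bandits, conversational recommendation, misspecified model, mixtures of linear regressions.**

## I. Introduction

A recommendation platform may have millions of users, yet it can put only a few questions to each of them. Clustering is attractive in this situation because it turns many short histories into a few long ones.

Dai et al. [1] formulate online learning and clustering of misspecified users (OLCMU). Users in a cluster share a preference vector, but each has her own deviation from linearity, of size at most $\epsilon_*$. The deviation affects both item and key-term feedback, and it may be static or time-varying. Their analysis rests on a resolution $\zeta$, below which preference vectors are not told apart. This resolution does not depend on the number of clusters $m$. However, it is reached only after every user has supplied enough feedback to be estimated alone.

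We ask what happens before that point: *if each user gives only $n$ answers, what resolution can an arbitrarily large crowd provide?* The answers then come without cluster labels. Small deviations in many clusters can combine to conceal a large displacement of others, and no amount of data reveals this.

This article makes three contributions.

**Two Answers Suffice:** For static or drifting deviations, two answers per user reduce the dependence on $m$ to $\sqrt{\log m}$. No gap between clusters and no lower bound on their sizes is needed.

**The Price of Order Effects:** Survey answers are known to depend on earlier questions [6]. When deviations can do so, we prove that the resolution is $\tilde O(\epsilon_*\sqrt d\,m^{1/(n+1)})$.

**Matching Lower Bounds:** We construct equal-sized, separated clusters, a constant fraction of which leave no trace in any conversation of length $n$. This shows that the exponent $1/(n+1)$ is optimal.

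## II. Related Work

**Clustering, Conversation, and Misspecification:** Clustering of bandits originates in [3], and key-term feedback in [4]. The amplification of misspecification by $\sqrt d$ for a single model is studied in [5]. The algorithms of [1], [2] obtain a resolution of order $\epsilon_*/\tilde\lambda_x^{1/2}$, where $\tilde\lambda_x\le 1/d$ measures item diversity. Their analysis uses $\Omega(d)$ interactions per user.

**Mixtures of Linear Regressions:** Our problem is a mixture of regressions with batches of size $n$ and adversarial errors in every response. Minimax rates under arbitrary noise are known for two components [7]. Results for many components concern stochastic noise [9], a small fraction of corrupted batches [8], or list decoding with a batch size that grows with $m$ [10]. These works emphasize efficient computation, which we do not address.

**Recovery From Projections:** Doss et al. [11] bound the Wasserstein distance between $m$-atomic measures by $m^2\sqrt d$ times the largest distance between their one-dimensional projections. The closest result we know is that of Niles-Weed and Shkrob [12, Thm. 1.5], who obtain the factor $O(\sqrt{d/n}\,m^{1/n})$ for averaged $n$-dimensional projections. If every unit vector is an available question, this gives resolution $O(\epsilon_*\sqrt d\,m^{1/n})$, in Wasserstein distance and hence in our weaker loss. That argument treats each list of questions separately. We improve on $m^{1/n}$ by using the consistency of a user's answers across lists.

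**Techniques:** We use random Fourier features [13], which were related to clustering loss in [14]. The two-answer proof borrows the use of query pairs to measure Fourier weight from [15], and projection onto a signal subspace from [16]. Anti-concentration is used for identifiability as in [17]. The lower bound builds a causal coupling in the sense of [18].

## III. System Model and Problem Formulation

### A. Users and Their Deviations

Let $\mathcal X$ be a set of $N$ vectors in the unit ball of $\mathbb R^d$. It holds the features of all items and key-terms, which we call *questions*.

A *population* $P$ consists of centers $\theta^1,\dots,\theta^m$ in the unit ball and the law of a random user $(J,\varepsilon)$. Here $J\in[m]$ is her cluster, and $\varepsilon$ maps question sequences to $[-\epsilon_*,\epsilon_*]$. Write $p_j=\Pr(J=j)$, which may be zero. When asked $x_1,\dots,x_n$ in turn, she gives the answers

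$$r_k=y_k+\eta_k,\qquad y_k=x_k^\top\theta^J+\varepsilon(x_1,\dots,x_k),\tag{1}$$

with independent noise $\eta_k\sim\mathcal N(0,\sigma^2)$. The agent knows $m$, $\sigma\ge0$ and $\epsilon_*\in(0,1/10]$. This is the feedback model of [1], except that the noise law is known and answers need not lie in $[0,1]$.

We consider three nested classes, which coincide when $n=1$:

- *static* ($\mathsf{st}$): $\varepsilon(x_1,\dots,x_k)=\varepsilon(x_k)$;
- *drifting* ($\mathsf{dr}$): $\varepsilon(x_1,\dots,x_k)=\varepsilon_k(x_k)$;
- *order-dependent* ($\mathsf{or}$): no restriction.

For $\mathbf x\in\mathcal X^n$, the *answer law* $P_{\mathbf x}$ is the law of $(y_1,\dots,y_n)$.

### B. Resolution of a Crowd

The agent meets $u$ independent users and asks each of them $n$ questions, chosen adaptively from all feedback so far. Since $y_k$ does not depend on later questions, the answer laws determine the law of this interaction. The agent outputs a set $\hat\Theta$ of at most $m$ vectors and incurs the $m$-median loss

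$$\mathcal L(P,\hat\Theta)=\sum_j p_j\operatorname{dist}(\theta^j,\hat\Theta).\tag{2}$$

Serving each user greedily with her nearest vector in $\hat\Theta$ has expected regret at most $2\epsilon_*+2\mathcal L$ per round.

*Definition III.1 (Resolution):* For a class $\mathsf c$,

$$\zeta_n^{\mathsf c}=\lim_{u\to\infty}\ \inf_{\text{agent}}\ \sup_{P\in\mathsf c}\ \mathbb E\,\mathcal L(P,\hat\Theta).$$

The limit exists because the minimax loss is nonincreasing in $u$.

## IV. Algorithm Design

Let $W_1$ be the Wasserstein distance on $\mathbb R^n$ with $\ell_1$ cost, and let $\mathcal N_\sigma=\mathcal N(0,\sigma^2I_n)$.

**Algorithm 1: Survey and Fit** (for a class $\mathsf c$).

1. Put each sequence $\mathbf x\in\mathcal X^n$ to $\lfloor u/N^n\rfloor$ users. Let $\hat R_{\mathbf x}$ be the empirical law of their answers.
2. Find $P'\in\mathsf c$ that minimizes $\max_{\mathbf x}W_1(\hat R_{\mathbf x},P'_{\mathbf x}*\mathcal N_\sigma)$ to within $1/u$.
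3. Output the set $\Theta'$ of centers of $P'$.

The algorithm never estimates an individual user. Its accuracy comes from requiring one population to explain all sequences at once.

**Drifting Deviations:** Each answer is a function of one question. The two-answer statistics therefore form a matrix of approximate rank $m$, whose range locates the centers.

**Order-Dependent Deviations:** The low-rank structure is lost. However, the first $n-1$ answers select a subpopulation with few clusters, and this subpopulation is the same whichever question comes last.

## V. Theoretical Analysis

Put $\delta=\epsilon_*^2/m$ and $\Gamma=\sqrt{2\ln(1/\delta)}\ge3$. The upper bounds use a condition that plays the role of item regularity in [1].

*Assumption V.1 (Question regularity):* There are a distribution $\rho$ on $\mathcal X$ and $\lambda\in(0,1]$ such that

$$\big|\mathbb E_{x\sim\rho}\,e^{\mathrm i x^\top v}-e^{-\lambda\|v\|^2/2}\big|\le\delta\qquad\text{whenever }\|v\|\le2/\epsilon_*.$$

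We write $\zeta_0=\epsilon_*/\sqrt\lambda$, the analogue of the resolution in [1], [2].

*Lemma V.1 (Gaussian catalogs):* Let $1/\lambda=2d+3\ln(8/\delta)$ and $N=\lceil Cd\delta^{-2}\ln(1/\delta)\rceil$, for a large absolute constant $C$. Draw $N$ questions independently from $\mathcal N(0,\lambda I)$ conditioned on the unit ball. With probability at least $0.9$, Assumption V.1 holds with $\rho$ uniform.

**Theorem V.1 (Two answers):** Under Assumption V.1, for every $n\ge2$,

$$\zeta_n^{\mathsf{st}}\le\zeta_n^{\mathsf{dr}}\le13\,\Gamma\zeta_0 .$$

**Theorem V.2 (Order effects):** Under Assumption V.1, for every $n\ge1$,

$$\zeta_n^{\mathsf{or}}\le28\,\Gamma\ln(1/\epsilon_*)\,\zeta_0\,m^{1/(n+1)} .$$

*Remark 1:* Algorithm 1 attains both bounds, using only two questions for Theorem V.1. If $\sigma=0$, then $u=(nNm/\epsilon_*)^{O(n)}$ users suffice, at an additional loss of $\epsilon_*$. For $\sigma>0$ we claim only the limit.

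**Theorem V.3 (Lower bounds):** Let $\mathcal X$ be arbitrary, $d\ge\max\{n,\ln m\}$, and $\Lambda=\ln(8mN)$. There are an absolute constant $c>0$ and a constant $c_n>0$ depending only on $n$ such that, for every $\sigma\ge0$,

$$\zeta_n^{\mathsf{st}}\ge c\min\big\{1,\epsilon_*\sqrt{d/\Lambda}\big\},\tag{3}$$

$$\zeta_n^{\mathsf{or}}\ge c_n\Lambda^{-n-1/2}\min\big\{1,\epsilon_*\sqrt d\,m^{1/(n+1)}\big\}.\tag{4}$$

When $d\ge\ln(m/\epsilon_*)$, Lemma V.1 gives $\zeta_0=O(\epsilon_*\sqrt d)$, so the bounds match.

*Corollary V.1:* Fix $n$ and let $d\ge\max\{n,\ln(m/\epsilon_*)\}$. For the catalogs of Lemma V.1, the resolution is as follows, up to truncation at $1$ and factors polylogarithmic in $dm/\epsilon_*$.

| Deviations | $n=1$ | $n\ge2$ |
|---|---|---|
| Static or drifting | $\epsilon_*\sqrt{md}$ | $\epsilon_*\sqrt d$ |
| Order-dependent | $\epsilon_*\sqrt{md}$ | $\epsilon_*\sqrt d\,m^{1/(n+1)}$ |

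*Remark 2:* The regret bounds of [1] leave a gap between $\epsilon_*\sqrt d$ and $\epsilon_*\sqrt{md}$ per round. Both scales occur in the table. Our lower bounds concern short conversations and do not imply a long-horizon regret bound.

It is useful to compare learning all the centers with placing one user among known centers.

*Proposition V.1 (One user):* Let $\sigma=0$ and $m\ge2$ in the setting of Corollary V.1, and suppose the centers are known. The minimax value of $\mathbb E\|\hat\theta-\theta^J\|$ after $n$ answers from one user is $\tilde\Theta(\min\{1,\epsilon_*\sqrt d\,m^{1/n}\})$ in all three classes.

Under order effects, a crowd thus reveals its centers with one question fewer than is needed to place one user equally accurately. Without order effects, two questions reveal the centers even when individual users cannot be placed.

### A. Preliminaries

We use the bound $\Pr(\chi^2_d\ge2d+3t)\le e^{-t}$, which follows from [19, Lemma 1].

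*Proof of Lemma V.1:* The conditioning removes probability at most $\delta/8$, so it changes the characteristic function by at most $\delta/4$. Take a $\delta/4$-net of the ball of radius $2/\epsilon_*$, of size $\delta^{-O(d)}$. By Hoeffding's inequality, with probability at least $0.9$ the empirical characteristic function is within $\delta/4$ of its mean on the net. Both functions are 1-Lipschitz, so leaving the net costs at most $\delta/2$. ∎

*Lemma V.2:* Under Assumption V.1, if $0<\|v\|\le2$, then $\rho(|x^\top v|\le4\epsilon_*)\le14\zeta_0/\|v\|$.

*Proof:* This is Esseen's argument. The function $\int_{-1}^1(1-|t|)e^{\mathrm itz}dt=(\sin(z/2)/(z/2))^2$ is nonnegative, and it exceeds $1/5$ on $[-4,4]$. Put $z=x^\top v/\epsilon_*$ and average over $\rho$. The probability is at most $5(\sqrt{2\pi}\,\zeta_0/\|v\|+\delta)$. Finally, $5\delta\le\epsilon_*/2\le\zeta_0/\|v\|$. ∎

### B. Proofs of the Upper Bounds

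Call $P$ and $P'$ *confusable* if $W_1(P_{\mathbf x},P'_{\mathbf x})\le\epsilon_*\delta$ for every $\mathbf x$.

*Lemma V.3:* The population fitted by Algorithm 1 is confusable with $P$ with probability tending to one, uniformly over $P\in\mathsf c$. If $\sigma=0$, then $u=(nNm/\epsilon_*)^{O(n)}$ makes the failure probability at most $\epsilon_*/2$.

*Proof:* Let $\omega=\max_{\mathbf x}W_1(\hat R_{\mathbf x},P_{\mathbf x}*\mathcal N_\sigma)$. Since $P$ is a candidate in Step 2,

$$\max_{\mathbf x}W_1(P_{\mathbf x}*\mathcal N_\sigma,P'_{\mathbf x}*\mathcal N_\sigma)\le2\omega+1/u.$$

Suppose first that $\sigma=0$. Divide $[-2,2]^n$ into at most $(4n/t+1)^n$ cells of $\ell_1$-diameter at most $t$. Comparing histograms bounds $\omega$ by $2t$ plus a nonnegative variable with mean at most

$$4nN^n\sqrt{(4n/t+1)^n/\lfloor u/N^n\rfloor}.$$

Take $t=\epsilon_*\delta/10$ and apply Markov's inequality.

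If $\sigma>0$, the same argument after truncating the Gaussian tails shows that $\omega\to0$ in probability, uniformly in $P$. Convolution with $\mathcal N_\sigma$ is continuous and injective on the compact space of laws on $[-2,2]^n$. Its inverse is therefore uniformly continuous, which proves the claim. ∎

The loss never exceeds $2$, so it remains to bound $\mathcal L(P,\Theta')$ for confusable pairs. Let $S_D=\{j:\operatorname{dist}(\theta^j,\Theta')>D\}$. Then

$$\mathcal L(P,\Theta')=\int_0^2p(S_D)\,dD.\tag{5}$$

Fix $D\ge\Gamma\zeta_0$, write $S=S_D$, and set

$$b=D/\Gamma,\qquad w=1/(b\sqrt\lambda),\qquad\tau=w\epsilon_*=\Gamma\zeta_0/D\le1.$$

Define the unit vectors $\phi_\theta(x)=e^{\mathrm iwx^\top\theta}$ in $L^2(\rho)$ and the kernel $\kappa(\theta,\theta')=e^{-\|\theta-\theta'\|^2/(2b^2)}$. For $\theta,\theta'$ in the unit ball, Assumption V.1 and the choice of $\Gamma$ give

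$$|\langle\phi_\theta,\phi_{\theta'}\rangle-\kappa(\theta,\theta')|\le\delta,\qquad\kappa(\theta,\theta')\le\delta\ \text{ if }\|\theta-\theta'\|\ge D.\tag{6}$$

*Proof of Theorem V.1:* Associate with a drifting user the functions

$$\psi_k(x)=e^{\mathrm iw(x^\top\theta^J+\varepsilon_k(x))},\qquad k=1,2.$$

They satisfy $\|\psi_k-\phi_{\theta^J}\|\le\tau$. Let $A=\mathbb E_P[\psi_1\psi_2^*]$, an operator on $L^2(\rho)$, and define $A'$ likewise from $P'$.

The integral kernel of $A$ at $(x,x')$ is the mean of $e^{\mathrm iw(y_1-y_2)}$ under $P_{(x,x')}$. This is where we use that the second deviation ignores the first question. By confusability, the kernels of $A$ and $A'$ differ by at most $w\epsilon_*\delta\le\delta$ everywhere. Hence $\|A-A'\|_{\rm HS}\le\delta$.

Let $B=\sum_{j\in S}p_j\phi_{\theta^j}\phi_{\theta^j}^*$, and let $\Pi$ project onto its eigenspaces with eigenvalue at least $\delta$. As $B$ has rank at most $m$ and trace $p(S)$,

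$$\operatorname{tr}(\Pi B)\ge p(S)-m\delta,\qquad|\operatorname{tr}(\Pi(A-A'))|\le\sqrt m\,\delta.\tag{7}$$

For $\theta'\in\Theta'$, (6) gives $\delta\|\Pi\phi_{\theta'}\|^2\le\langle B\phi_{\theta'},\phi_{\theta'}\rangle\le4\delta^2$. Every user of $P'$ thus has $\|\Pi\psi_k\|\le\tau+2\sqrt\delta$, and

$$|\operatorname{tr}(\Pi A')|=|\mathbb E_{P'}\langle\Pi\psi_1,\Pi\psi_2\rangle|\le2\tau^2+8\delta.\tag{8}$$

For a user of $P$, put $a=\|\Pi\phi_{\theta^J}\|$. Then

$$\operatorname{Re}\langle\Pi\psi_1,\Pi\psi_2\rangle\ge a^2-2a\tau-\tau^2\ge a^2/2-3\tau^2 .$$

Take expectations and use $\mathbb Ea^2\ge\operatorname{tr}(\Pi B)$. Together with (7) and (8), this gives

$$p(S)\le10\tau^2+19m\delta=10(\Gamma\zeta_0/D)^2+19\epsilon_*^2 .$$

By (5), $\mathcal L\le11\Gamma\zeta_0+38\epsilon_*^2\le13\Gamma\zeta_0$. ∎

*Proof of Theorem V.2:* For signed measures write $\langle\mu,\nu\rangle_\kappa=\iint\kappa\,d\mu\,d\nu$, with norm $\|\cdot\|_\kappa$. Write $|\mu|$ for the mass of a positive measure.

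*Step 1: Condition on the first answers.* Fix $x_1,\dots,x_{n-1}$. Round $(y_k/\epsilon_*)_{k<n}$ at random to $Z\in\mathbb Z^{n-1}$, with

$$\Pr(Z=z\mid y)=\prod_{k<n}(1-|y_k/\epsilon_*-z_k|)_+ .$$

For $n=1$, $Z$ takes a single value. Let $\mu_z$ put mass $\Pr_P(J=j,Z=z)$ at $\theta^j$, and define $\mu'_z$ from $P'$. *These measures do not depend on the last question.* Put $a_z=|\mu_z|+|\mu'_z|$, so that $\sum_za_z=2$.

When the last question is $x$, let

$$g_z(x)=\big|\mathbb E_P[\mathbb 1_{Z=z}e^{\mathrm iwy_n}]-\mathbb E_{P'}[\mathbb 1_{Z=z}e^{\mathrm iwy_n}]\big|\le a_z.$$

The map $y\mapsto(\Pr(Z=z\mid y)e^{\mathrm iwy_n})_z$ is $(2/\epsilon_*)$-Lipschitz in $\ell_1$, with or without the exponential factor. Confusability therefore gives

$$\sum_zg_z(x)\le2\delta,\qquad\sum_z\big||\mu_z|-|\mu'_z|\big|\le2\delta.\tag{9}$$

By Cauchy–Schwarz, $\sum_z\|g_z\|\le\sum_z\sqrt{a_z\mathbb E_\rho g_z}\le2\sqrt\delta$.

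Replacing $y_n$ by $x^\top\theta^J$ changes $e^{\mathrm iwy_n}$ by at most $\tau$. Thus $\|\int\phi_\theta\,d(\mu_z-\mu'_z)\|\le\tau a_z+\|g_z\|$, and (6) gives

$$\|\mu_z-\mu'_z\|_\kappa\le(\tau+\sqrt\delta)a_z+\|g_z\|.\tag{10}$$

*Step 2: Bound the missed mass.* Let $\nu_z$ be the part of $\mu_z$ on the clusters in $S$. Let $M_z\le m$ be the least number of sets of diameter at most $2b$ that partition the support of $\mu_z$. The kernel is positive everywhere and at least $e^{-2}$ within each set. By Cauchy–Schwarz,

$$|\nu_z|\le3\sqrt{M_z}\,\|\nu_z\|_\kappa.\tag{11}$$

Positivity and (6) also give

$$\|\nu_z\|_\kappa^2\le\langle\nu_z,\mu_z\rangle_\kappa\le\|\nu_z\|_\kappa\|\mu_z-\mu'_z\|_\kappa+\delta a_z|\nu_z|.$$

Applying (11) to the last term, we obtain $\|\nu_z\|_\kappa\le\|\mu_z-\mu'_z\|_\kappa+3\sqrt m\,\delta a_z$. Now (10) and (11) yield

$$|\nu_z|\le3\tau\sqrt{M_z}\,a_z+3\sqrt m\,(\sqrt\delta\,a_z+\|g_z\|)+9m\delta a_z.$$

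By (9), $\sum_z\sqrt{M_z}\,a_z\le2\mathbb E_P\sqrt{M_Z}+2\sqrt m\,\delta$. Summing over $z$ and using $m\delta=\epsilon_*^2$ gives

$$p(S)\le6\tau\,\mathbb E_P\sqrt{M_Z}+15\epsilon_*.\tag{12}$$

*Step 3: Average over the first questions.* Every center $\theta$ in the support of $\mu_z$ satisfies $|x_k^\top\theta-\epsilon_*z_k|\le2\epsilon_*$ for $k<n$. The centers within distance $b$ of $\theta^J$ fit into one set of the partition. Hence

$$M_Z\le1+\#\{j:\|\theta^j-\theta^J\|>b,\ |x_k^\top(\theta^j-\theta^J)|\le4\epsilon_*\text{ for all }k<n\}.$$

Draw $x_1,\dots,x_{n-1}$ independently from $\rho$. By Lemma V.2, the right side has mean at most $1+m(14\tau)^{n-1}$. Jensen's inequality and (12) give

$$p(S)\le6\tau+\sqrt m\,(14\tau)^{(n+1)/2}+15\epsilon_*.$$

Let $D_0=14\Gamma\zeta_0m^{1/(n+1)}\ge42\epsilon_*$. The middle term equals $(D_0/D)^{(n+1)/2}$, so $p(S_D)\le2D_0/D+15\epsilon_*$ for $D\ge D_0$. By (5),

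$$\mathcal L\le D_0+2D_0\ln_+(2/D_0)+30\epsilon_*\le2D_0\ln(1/\epsilon_*).\qquad∎$$

### C. Proofs of the Lower Bounds

If $\theta\sim\mathcal N(0,s'^2I_d)$ with $s'\ge s$, then for all $v$ and $t>0$,

$$\Pr(\|\theta-v\|\le ts\sqrt d)\le(\sqrt e\,t)^d.\tag{13}$$

To see this, bound the indicator by $\exp(d/2-\|\theta-v\|^2/(2t^2s^2))$, bound the density by $(2\pi s^2)^{-d/2}$, and integrate.

*Lemma V.4 (Hidden centers):* Let $d\ge\ln m$. Consider a random population with fixed weights, in which clusters of total weight $p_0$ have centers with law $\mathcal N(0,s^2I)$. Let $Q$ be a random family of answer laws independent of these centers. Suppose that, with probability at least $1/2$, the population belongs to $\mathsf c$ and has answer laws $Q$. Then $\zeta_n^{\mathsf c}\ge p_0s\sqrt d/72$.

*Proof:* Run the agent against $Q$. Its output is independent of the hidden centers. By (13), a given hidden center lies within $s\sqrt d/18$ of the output with probability at most $m(\sqrt e/18)^d\le1/4$. So with probability at least $1/4$, that center is missed and the stated event holds. On that event, the run has the same law as a run against the population. Sum over the hidden clusters. ∎

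*Proof of (3):* Put all users in one cluster with center $\theta\sim\mathcal N(0,s^2I)$, where $s=\min\{\epsilon_*/\sqrt{2\Lambda},1/(2\sqrt d)\}$. With probability at least $1/2$, we have $\|\theta\|\le1$ and $|x^\top\theta|\le\epsilon_*$ for all $x\in\mathcal X$. The static deviation $-x^\top\theta$ then makes every $y_k$ zero. Apply Lemma V.4. ∎

*Proof of (4):* We arrange the clusters in $n+1$ layers of increasing radius. Layer $0$ is hidden. Layer $k\ge1$ adjusts its $k$th answer so that the crowd behaves exactly as if layer $0$ were replaced by an independent decoy.

*Step 1: Parameters.* Choose large constants $C_1,C_2,C_3$ and a small constant $c'$, in that order, depending only on $n$. Put

$$m_0=\Big\lfloor\frac m{n+1}\Big\rfloor,\quad K=c'm^{1/(n+1)}\Lambda^{-n},\quad L=C_1\sqrt\Lambda,\quad K_\ell=KL^\ell .$$

If $K<1$, then (4) follows from (3). Otherwise, the choice of $c'$ ensures

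$$m_0\ge C_3\Lambda^{n^2+1}K^{n+1}.\tag{14}$$

Let $h=\min\{2\epsilon_*/(3\sqrt n),\,1/(4K_n\sqrt d)\}$ and $s=hK$. For $\ell=0,\dots,n$, layer $\ell$ consists of $m_0$ independent centers drawn from $\mathcal N(0,h^2K_\ell^2I)$. These clusters all have equal weight. The decoy is an independent copy of layer $0$ and is not part of the population. We normalize mass so that each layer has mass one.

*Step 2: Digits.* For each question sequence, Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_n$ with $x_k\in\operatorname{span}(e_1,\dots,e_k)$. If $x_k$ is already in the earlier span, choose $e_k$ by a fixed rule. Thus $e_k$ depends only on $x_1,\dots,x_k$.

The $k$th *true digit* $\bar z_k$ of a center $\theta$ is the integer nearest to $e_k^\top\theta/h$. A user will choose a *reported digit* $z_k$ with $|z_k-\bar z_k|\le1$ and answer

$$y_k=h\sum_{l\le k}(x_k^\top e_l)z_l.\tag{15}$$

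Her deviation is at most $\frac32h\sqrt n\le\epsilon_*$.

Let $Q$ be the answer laws obtained from (15) when the decoy and layers $1,\dots,n$ report their true digits. Then $Q$ is independent of layer $0$. It suffices to reproduce this law of digits for every question sequence.

For a fixed sequence, let $\pi_\ell$ be the law of the true digits of a random layer-$\ell$ center. Let $\hat\pi_\ell$ be their empirical law over the layer, and $\hat\pi_*$ that over the decoy. Under $\pi_\ell$ the digits are independent. Each value has probability at most $1/K$, and each integer in $[-K_\ell,K_\ell]$ has probability at least $1/(8K_\ell)$.

A *$q$-box* is a set of digit strings obtained by fixing the first $q$ digits and, if $q<n$, restricting the next digit to an interval, possibly all of $\mathbb Z$. Its $\pi_\ell$-probability is at most $K^{-q}$. Put

$$\beta_q=C_2\sqrt{\Lambda/(m_0K^q)} .$$

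*Step 3: A good event.* Each of the following fails with probability at most $1/8$.

- **(G1)** All centers lie in the unit ball.
- **(G2)** The centers of the population are pairwise more than $s\sqrt d/100$ apart.
- **(G3)** For every sequence and $\ell<n$, all true digits of layer $\ell$ have absolute value at most $K_{\ell+1}-1$.
- **(G4)** For every sequence, layer $\ell$ and $q$-box $E$, we have $|\hat\pi_\ell(E)-\pi_\ell(E)|\le\beta_q$.

In (G3) and (G4), the decoy is included and treated as layer $0$.

Property (G1) follows from the $\chi^2$ bound with $t=\ln(16m)$, since $2d+3t\le16d$. Property (G2) follows from (13), since $m^2(\sqrt e/100)^d\le1/8$. For (G3), a Gaussian tail bound and a union bound show that all the relevant projections satisfy $|e_k^\top\theta/h|\le K_{\ell+1}/2$, except with probability $4mnN^ne^{-L^2/8}\le1/8$.

For (G4), we use the relative Vapnik–Chervonenkis inequality [20, Thm. 5.1]. For $m_0$ independent points in $\mathbb R^n$ with law $\pi$, with probability at least $1-\alpha$ every axis-parallel box $E$ satisfies

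$$|\hat\pi(E)-\pi(E)|=O\big(\sqrt{\pi(E)v/m_0}+v/m_0\big),\qquad v=2n\ln(2m_0+1)+\ln(8/\alpha).$$

Take $\alpha=1/(8(n+2)N^n)$, so that $v=O_n(\Lambda)$. Since $m_0\ge\Lambda K^n$, the bound is at most $\beta_q$.

From now on, assume (G1)–(G4).

*Step 4: The reporting rule.* Layer $0$ always reports true digits. Layer $k\ge1$ may misreport only digit $k$. Fix a sequence, and let $Q_k$ be the mass function of the first $k$ digits under $\hat\pi_*+\sum_{\ell\ge1}\hat\pi_\ell$. We arrange by induction that $(z_1,\dots,z_k)$ has mass function $Q_k$.

Suppose this holds for $k-1$, which is trivial for $k=1$. Let $H_k$ be the mass function of $(z_1,\dots,z_{k-1},\bar z_k)$. For $z\in\mathbb Z^{k-1}$ and $t\in\mathbb Z$, put

$$G_k=H_k-Q_k,\qquad F_k(z,t)=\sum_{t'\le t}G_k(z,t').$$

The induction hypothesis gives $\sum_tG_k(z,t)=0$.

A layer-$k$ user has been truthful so far. If her first $k$ true digits are $(z,t)$, she reports

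$$t+1\ \text{ with probability }\frac{(F_k(z,t))_+}{\hat\pi_k(z,t)},\qquad t-1\ \text{ with probability }\frac{(-F_k(z,t-1))_+}{\hat\pi_k(z,t)},\tag{16}$$

and $t$ otherwise. Provided layer $k$ has enough mass in each cell, this moves net mass $F_k(z,t)$ from $(z,t)$ to $(z,t+1)$. The new mass at $(z,t)$ is

$$H_k(z,t)-F_k(z,t)+F_k(z,t-1)=Q_k(z,t),$$

as required. Steps 5 and 6 verify the proviso.

*Step 5: The required flows are small.* We claim, as part of the induction, that

$$|G_k(E)|\le(2^{k+2}-6)\beta_q\tag{17}$$

for $q\in\{k-1,k\}$ and every $q$-box $E$ that constrains only the first $k$ digits.

Layers $\ell\ge k$ contribute equally to $H_k$ and $Q_k$. Hence

$$G_k(E)=(\hat\pi_0-\hat\pi_*)(E)+\sum_{\ell=1}^{k-1}T_\ell(E),$$

where $T_\ell(E)$ is the change in the mass of $E$ caused by the misreports of layer $\ell$. By (G4), the first term has absolute value at most $2\beta_q$.

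Fix $1\le\ell<k$ and write $E=\{a\}\times E'$ with $a\in\mathbb Z^\ell$. Only three true prefixes $a'$ can be reported as $a$. Put $\alpha_{a'}=\Pr(a'\text{ is reported as }a)-\mathbb 1_{a'=a}\in[-1,1]$. Then

$$T_\ell(E)=\sum_{a'}\alpha_{a'}\hat\pi_\ell(\{a'\}\times E'),\qquad\sum_{a'}\alpha_{a'}\hat\pi_\ell(a')=-G_\ell(a).$$

The second identity holds because step $\ell$ changed $H_\ell$ into $Q_\ell$.

Now $\pi_\ell(E')\le K^{-(q-\ell)}$ and $\beta_\ell K^{-(q-\ell)}\le\beta_q$. Independence of the digits and (G4) therefore give

$$|\hat\pi_\ell(\{a'\}\times E')-\hat\pi_\ell(a')\pi_\ell(E')|\le2\beta_q .$$

Using (17) at step $\ell$,

$$|T_\ell(E)|\le|G_\ell(a)|K^{-(q-\ell)}+6\beta_q\le2^{\ell+2}\beta_q .$$

Since $2+\sum_{\ell=1}^{k-1}2^{\ell+2}=2^{k+2}-6$, this proves (17). In particular, $|F_k|\le2^{k+2}\beta_{k-1}$ everywhere.

*Step 6: Layer $k$ can carry the flows.* Only the decoy and layers below $k$ contribute to $G_k$. By (G3), their true and reported digits lie in $[-K_k,K_k]$. Since $\sum_tG_k(z,t)=0$, the flow $F_k(z,t)$ vanishes unless both $(z,t)$ and $(z,t+1)$ lie in $[-K_k,K_k]^k$.

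The inequality $(8K_k)^{-k}\ge2^{k+4}\beta_{k-1}$ is equivalent to

$$m_0\ge256^{k+1}C_2^2\,\Lambda L^{2k^2}K^{k+1},$$

which follows from (14). So at every cell of that cube, (G4) gives

$$\hat\pi_k(z,t)\ge(8K_k)^{-k}-\beta_k\ge2^{k+3}\beta_{k-1}.$$

This covers both outgoing flows in (16) and completes the induction.

*Step 7: Conclusion.* The probabilities in (16) depend only on the questions $x_1,\dots,x_k$ and the fixed centers. Each user can implement them with one private uniform random variable, so (15) defines an order-dependent population. With probability at least $1/2$, it is admissible and has answer laws $Q$. Lemma V.4 with $p_0=1/(n+1)$ gives

$$\zeta_n^{\mathsf{or}}\ge\frac{s\sqrt d}{72(n+1)}=\frac1{72(n+1)}\min\Big\{\frac{2\epsilon_*K\sqrt d}{3\sqrt n},\frac1{4L^n}\Big\},$$

which implies (4). ∎

*Remark 3:* By (G2), the layered populations satisfy the cluster gap assumption of [1], with a gap of the same order as the loss just proved.

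*Proof of Proposition V.1:* For the upper bound, ask $n$ independent questions from $\rho$, and output any center that matches every answer to within $\epsilon_*$. By Lemma V.2, the error exceeds $D$ with probability at most $m(14\zeta_0/D)^n$. Integrating over $D\le2$ gives $O(\zeta_0m^{1/n}\ln(1/\epsilon_*))$.

For the lower bound, draw $m$ equally weighted centers from $\mathcal N(0,s^2I)$, where

$$s=\min\{1/(4\sqrt d),\ \epsilon_*(m/2)^{1/n}/(6\sqrt\Lambda)\}.$$

With positive probability they satisfy (G1), (G2), and $|x^\top\theta^j|\le2s\sqrt\Lambda$ for all $x$ and $j$. Fix such centers. Let each user round $x^\top\theta^J$ to the nearest multiple of $2\epsilon_*$, which is a static deviation.

Each question has at most $\max\{1,6s\sqrt\Lambda/\epsilon_*\}\le(m/2)^{1/n}$ possible answers. Once its randomness is fixed, any strategy therefore has at most $m/2$ possible outputs. By (G2), at least half of the users suffer error at least $s\sqrt d/200$. ∎

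## VI. Conclusion

We determined, up to logarithmic factors, how accurately short conversations with a large crowd can locate clusters of misspecified users. The answer depends on whether deviations can react to earlier questions. If they cannot, a second answer removes the polynomial dependence on the number of clusters. If they can, $n$ answers leave a factor $m^{1/(n+1)}$.

These results are information-theoretic, and we report no experiments. It remains open to find a polynomial-time two-answer algorithm, to determine the number of users needed under substantial noise, and to obtain sharp bounds when $n$ grows with $m$.
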